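\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\He}{\mathsf H}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ent}{\mathrm{Ent}}

\title{Rolling Quantile Thresholds for Ramping Events\\ on Arbitrary Sequences of Finite Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ramping event can be declared when a reading exceeds the $(1-\delta)$-quantile of a sliding window. The same rule underlies rolling conformal prediction and historical value-at-risk. We study how often it fires on an arbitrary deterministic sequence, assuming only that the readings take at most $L$ values. A flat window of any length $w\ge1/\delta$ can flag almost every reading once $L\gg1/\delta$. In contrast, harmonic weights, proportional to $1/\max(h,w_0)$ at lags $h<W$, flag a fraction of at most $(2+o(1))\delta/(1-\gamma)$ of every stretch of $W$ readings, where $W/w_0\to\infty$ and $\ln L/\ln(W/w_0)\to\gamma<1$. As $L,w_0\to\infty$, this value, capped at one, is minimax among nonincreasing weights with memory $W$ and largest weight at most $1/w_0$. We also prove that flat windows with random tie-breaking are calibrated to within $\epsilon$ for all but $O(\epsilon^{-4/3}\ln L)$ of the dyadic lengths that fit in the record. This order is attained when $\epsilon$ is small and $L\ge\epsilon^{-4}$.
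\end{abstract}

\noindent\textit{Keywords:} ramping events; time series anomaly detection; conformal prediction; non-stationarity; individual sequences.

\section{Introduction}\label{sec:intro}

Operators of solar power systems need warning of ramping events, the abrupt changes in generation caused by weather. Before such events can be modeled, they must be extracted from raw radiation readings. \citet{zhang2021} do this by comparing new readings with an extreme empirical quantile of a sliding window. They then fit a spatio-temporal point process to the flags. Every later step of their analysis depends on this definition, which is meant to single out rare readings while following the seasons.

For exchangeable readings, a threshold at the $(1-\delta)$-quantile flags at most a fraction $\delta$ on average. However, windows are used precisely because the readings are not exchangeable. Radiation has daily cycles, seasonal trends and persistent weather. This raises three questions: (i) whether any fixed rolling quantile keeps events rare under arbitrary non-stationarity; (ii) how the past should be weighted for this purpose; (iii) for how many window lengths the ordinary rule can fail on a single sequence. Some restriction is necessary, since a strictly increasing sequence exceeds all of its past at every step. We assume only that the sensor reports at most $L$ distinct values.

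This paper makes two contributions. First, we show that harmonic weights answer (i) and (ii). On every sequence they keep the frequency of events within an explicit factor of $\delta$, for all $\delta$ at once (Theorem \ref{thm:harm}). The factor tends to $2$ as the memory grows, and it is asymptotically minimax among nonincreasing weights (Theorem \ref{thm:minimax}). We also characterize the weights that attain the limit $2\delta$ (Theorem \ref{thm:char}). Second, we answer (iii) up to constants. The largest number of dyadic window lengths with calibration error at least $\epsilon$ is of order $\epsilon^{-4/3}\ln L$, for small $\epsilon$ and $L\ge\epsilon^{-4}$ (Theorems \ref{thm:flat} and \ref{thm:sharp}). It does not grow with the length of the record.

We begin with an example in which a flat window fails. Section \ref{sec:model} defines the thresholds, and Section \ref{sec:theory} states the results. Section \ref{sec:num} evaluates the bounds numerically, and Section \ref{sec:concl} lists open questions. All proofs are in Appendix \ref{app}.

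\subsection{Motivation with a staircase example}\label{sec:stair}

Take a flat window of length $w\ge1/\delta$ and let $m=\lfloor\delta w\rfloor$. Suppose that the readings stay at level $1$ for $w$ steps, then spend $m$ steps at each of the levels $2,\dots,L$, and then repeat. During the climb, at most $m$ readings in the window are as large as the current one. The entire climb is therefore flagged, and the frequency of events is at least
\begin{equation}\label{eq:stair}
\frac{(L-1)m}{(L-1)m+w}.
\end{equation}
This is close to one when $L\gg1/\delta$. A longer window does not help, because a slower staircase defeats it.

The staircase uses up its $L$ levels to look increasing over a limited range of time scales. Our results show that this limitation is general: a sequence with $L$ values can look increasing on only about $\log_2L$ dyadic scales.

\subsection{Related work}

Rolling quantiles of prediction residuals are a standard way to build prediction intervals for time series \citep{xu2021}. Exponentially weighted versions are used for value-at-risk \citep{boudoukh1998}. The closest work to ours is \citet{barber2023}, who study conformal prediction with fixed weights. They bound its loss of coverage by a weighted sum of total variation distances that measure the departure from exchangeability. Other guarantees rely on stationarity and weak dependence \citep{oliveira2024,barber2025}. \citet{chikina2017} dispense with mixing for a related rank test, but need a reversible Markov chain. These results do not control the frequency of events on a general deterministic sequence.

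Arbitrary sequences can be handled by changing the rule. Adaptive conformal inference \citep{gibbs2021} and quantile tracking \citep[Theorem 8.7]{angelopoulos2024} raise the threshold after each event and lower it otherwise. This feedback forces the long-run frequency to equal a chosen $\delta$, which is a better constant than ours. Our subject is the rolling quantile itself, without feedback. To our knowledge, no comparable guarantee was known for it.

\citet{drucker2013} and \citet{qiao2019} show that local averages of any bounded sequence are predictable at a time scale drawn at random from $J$ dyadic scales. The optimal absolute error there is of order $J^{-1/2}$. We borrow their idea of telescoping a potential over scales. A further cancellation gives $J^{-3/4}$ for calibration, the same exponent as in the remainder of the quantile expansion of \citet{bahadur1966} and \citet{kiefer1967}.

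Several other ideas have precedents. The factor $2$ is familiar from averages of $p$-values \citep{ruschendorf1982} and from the jackknife+ \citep{barber2021}, whose proof also counts pairs of flagged points. Theorem \ref{thm:char} uses the standard dyadic decomposition of a triangular array \citep{kwapien1970}. Comparing pairs at all distance scales is a standard device in monotonicity testing \citep{ergun2000}. The construction for Theorem \ref{thm:sharp} modifies the probabilistic bisection of \citet{horstein1963}.

\section{Model and Thresholds}\label{sec:model}

Let $(x_t)_{t\in\mathbb Z}$ be the real readings at one location. No probability model is imposed. Throughout, \textit{weights with memory $W$} are numbers $\alpha_0\ge\alpha_1\ge\dots\ge0$ that sum to one and vanish for $h\ge W$. Define the rolling $p$-value
\begin{equation}\label{eq:p}
p_t=\sum_{h=0}^{W-1}\alpha_h\ind\{x_{t-h}\ge x_t\}.
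\end{equation}
An \textit{event at level} $\delta\in(0,1)$ occurs at time $t$ if $p_t\le\delta$. Equivalently, $x_t>Q_t$, where
\[
Q_t=\inf\Big\{q:\sum_{h\ge1}\alpha_h\ind\{x_{t-h}\le q\}\ge1-\delta\Big\},\qquad\inf\emptyset=\infty .
\]
The definition has two uses.
\begin{itemize}
\item If $x_t$ is radiation, an event is an upward ramp. Downward ramps are obtained from $-x_t$, and locations are treated separately.
\item If $x_t$ is the nonconformity score of a forecaster, an event is a miscoverage of the weighted conformal set of \citet{barber2023}. They show that $\PP(p_t\le\delta)\le\delta$ for exchangeable scores.
\end{itemize}
The worst-case long-run frequency of events is
\[
\rho(\alpha,L,\delta)=\sup_{x\in\{1,\dots,L\}^{\mathbb Z}}\ \limsup_{T\to\infty}\frac1T\#\{1\le t\le T:p_t\le\delta\}.
\]
Only the order of the readings matters in \eqref{eq:p}, so any $L$ distinct values can replace $1,\dots,L$.

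\subsection{Harmonic weights}

For integers $1\le w_0\le W$, set
\begin{equation}\label{eq:harm}
\alpha_h=\frac1{Z\max(h,w_0)}\quad(0\le h<W),\qquad Z=\sum_{h=0}^{W-1}\frac1{\max(h,w_0)} .
\end{equation}
Then $1\le Z\le2+\ln(W/w_0)$ and $\alpha_0\le1/w_0$. Each dyadic range of lags between $w_0$ and $W$ receives about the same total weight. The effective sample size $1/\sum_h\alpha_h^2$ is at least $w_0Z^2/3$.

\subsection{Flat windows}

Write $p_t^w$ for \eqref{eq:p} with $\alpha_0=\dots=\alpha_{w-1}=1/w$. To ask for a frequency equal to $\delta$, we must break ties. With $V_t$ uniform on $[0,1]$, let
\[
U_t^w=\frac1w\sum_{h=0}^{w-1}\big(\ind\{x_{t-h}>x_t\}+V_t\ind\{x_{t-h}=x_t\}\big).
\]
On a record of length $T$, the event frequency and the \textit{calibration error} are
\[
r_w(\delta)=\frac1T\sum_{t=1}^T\PP(U_t^w\le\delta),\qquad e(w)=\sup_{0<\delta<1}|r_w(\delta)-\delta| .
\]
Here the probability is over $V_t$ only. Since $p_t^w\ge U_t^w$, the rule without tie-breaking flags a fraction of at most $\delta+e(w)$.

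\section{Theory}\label{sec:theory}

We first give the guarantee for harmonic weights and show that it is optimal. We then turn to flat windows. Define
\[
\Gamma(L)=\frac{2Z}{\ln\big(1+W/(w_0L)\big)} .
\]

\begin{theorem}[Bounding the event frequency under harmonic weights]\label{thm:harm}
Use the weights \eqref{eq:harm}. Consider any $W$ consecutive times at which the readings take at most $L$ distinct values. Every set $S$ of these times satisfies
\begin{equation}\label{eq:energy}
\Big(\frac{|S|}W\Big)^2\le\frac{\Gamma(L)}W\sum_{t\in S}p_t .
\end{equation}
In particular, for every $\delta$, the fraction of these times with $p_t\le\delta$ is at most $\Gamma(L)\delta$.
\end{theorem}

For real-valued data, finite resolution can be replaced by a small margin or by a small amount of noise.

\begin{corollary}[Real-valued readings]\label{cor:real}
Use the weights \eqref{eq:harm}, let all readings lie in $[0,1]$, and fix any $W$ consecutive times.
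\begin{enumerate}
\item[(a)] For every $\eta>0$, the fraction of these times with $x_t\ge Q_t+\eta$ is at most $\Gamma(\lfloor1/\eta\rfloor+1)\,\delta$.
\item[(b)] Suppose that the readings are random and that each $x_t$ has a conditional density at most $M$ given the earlier readings. Then for every integer $L\ge1$, the expected fraction of these times with $x_t>Q_t$ is at most $\Gamma(L)\delta+\sqrt{\Gamma(L)M/L}$.
\end{enumerate}
For fixed $w_0$, $\eta$ and $M$, both bounds tend to $2\delta$ as $W\to\infty$, taking $L=\lceil\ln W\rceil$ in (b).
\end{corollary}

A rule with $\alpha_0>\delta$ never flags anything. A meaningful comparison of weights must therefore limit $\alpha_0$. Let $\mathcal A(W,w_0)$ be the set of weights with memory $W$ and $\alpha_0\le1/w_0$.

\begin{theorem}[Minimax event frequency]\label{thm:minimax}
Fix $\delta\in(0,1)$. Let $L\to\infty$, $w_0\to\infty$ and $\ln L/\ln(W/w_0)\to\gamma\in[0,1)$. Then
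\[
\inf_{\alpha\in\mathcal A(W,w_0)}\rho(\alpha,L,\delta)\ \longrightarrow\ \min\Big\{1,\frac{2\delta}{1-\gamma}\Big\},
\]
and the harmonic weights attain this limit.
\end{theorem}

The limit $2\delta$ holds exactly when no single time scale carries a fixed share of the weight. We measure that share by $\lambda(\alpha)=\max_hh\alpha_h$.

\begin{theorem}[Characterizing the weights that attain $2\delta$]\label{thm:char}
For all weights and all $L\ge2$,
\begin{equation}\label{eq:add}
\rho(\alpha,L,\delta)\le2\delta+8\lambda(\alpha)\lceil\log_2L\rceil .
\end{equation}
Let $\delta\in(0,1/2)$, and let $\alpha^{(i)}$ be a sequence of weights with $\alpha_0^{(i)}\to0$. Then $\limsup_i\rho(\alpha^{(i)},L,\delta)\le2\delta$ holds for every $L$ if and only if $\lambda(\alpha^{(i)})\to0$.
\end{theorem}

Flat and exponential weights both violate this condition. Nevertheless, a single sequence can defeat only a bounded number of dyadic flat windows.

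\begin{theorem}[Bounding the calibration error of flat windows]\label{thm:flat}
There is an absolute constant $C$ with the following property. Let $x_1,\dots,x_T$ take at most $L\ge2$ distinct values, let $w_0\ge1$ be an integer, and put $w_j=2^jw_0$. For every set $\mathcal J$ of $J\ge1$ nonnegative integers $j$ with $w_j\le T$,
\[
\frac1J\sum_{j\in\mathcal J}e(w_j)\le C\Big(\frac{\ln L}J\Big)^{3/4}.
\]
In particular, at most $(C/\epsilon)^{4/3}\ln L$ of the lengths $w_j\le T$ have $e(w_j)\ge\epsilon$.
\end{theorem}

\begin{theorem}[Sharpness for flat windows]\label{thm:sharp}
For every $\delta\in(0,1)$ there is $c>0$ such that the following holds whenever $0<\epsilon\le c$ and $L\ge\epsilon^{-4}$. There are $T$ and a $T$-periodic sequence in $\{1,\dots,L\}$ such that $r_w(\delta)\ge\delta+\epsilon$ for at least $c\,\epsilon^{-4/3}\ln L$ powers of two $w\le T$.
\end{theorem}

\begin{remark}[Comparing the two rules]
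By Theorem \ref{thm:flat}, drawing one window length at random in advance removes the factor $2$ at the price of an additive error. The bound of Theorem \ref{thm:harm} is deterministic and proportional to $\delta$, so it suits rare events better.
\end{remark}

\begin{remark}[Daily events]
\citet{zhang2021} flag a day when at least $m$ of its $n$ readings cross the threshold, with $m/n=2/48$. Suppose that the readings from $h\ge1$ days ago are given weights proportional to \eqref{eq:harm}. Let $x_t$ be the $m$-th largest reading of day $t$. Each past day with $x_{t-h}\ge x_t$ has at least $m$ readings that large. An upward flag therefore implies $p_t\le\alpha_0+n\delta/m$. By Theorem \ref{thm:harm}, at most a fraction $\Gamma(L)(\alpha_0+n\delta/m)$ of any $W$ consecutive days carry one.
\end{remark}

\section{Numerical illustration}\label{sec:num}

Table \ref{tab} evaluates \eqref{eq:stair} and Theorem \ref{thm:harm} at the nominal level $1\%$. The entries are values of these formulas, and no data are used. The guarantee needs $W$ to be large compared with $w_0L$. It is thus suited to long or high-frequency records, and says little when the memory is only a month of half-hourly readings.

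\begin{table}[h]
\centering
\caption{Worst-case event frequency at $\delta=0.01$. The flat window has any length divisible by $100$. The harmonic weights have $w_0=100$.}\label{tab}
\smallskip
\begin{tabular}{rcccc}
\hline
&Flat window, at least&\multicolumn{3}{c}{Harmonic weights, at most}\\
$L$&&$W=10^5$&$W=10^6$&$W=10^7$\\
\hline
10&8.2\%&3.5\%&3.0\%&2.8\%\\
100&49.7\%&6.6\%&4.5\%&3.7\%\\
1000&90.9\%&22.9\%&8.6\%&5.5\%\\
\hline
\end{tabular}
\end{table}

\section{Conclusion and future works}\label{sec:concl}

Rolling quantile thresholds can keep events rare on every sequence of finite resolution, provided that their weight is spread over many time scales. Harmonic weights do this in an asymptotically minimax way. Flat windows can fail badly, but on any one sequence they fail at only a bounded number of dyadic lengths.

Our guarantees concern frequencies over time, and not the probability of an event at a given time. Three questions remain. We do not know the minimax factor for a fixed small $L$. The windows in Theorem \ref{thm:sharp} are widely separated, so the exact rate for consecutive dyadic lengths is open. Finally, it would be useful to know how much memory can be saved by pooling neighboring locations.

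\appendix
\section{Proof}\label{app}

\subsection{Harmonic weights}

The idea is to add a linear trend to the readings and round them. Two times can then collide only if the earlier reading is at least as large as the later one. Counting forces many collisions, and averaging over the slope produces the weight $1/h$.

\begin{proof}[Proof of Theorem \ref{thm:harm}]
Number the times $0,\dots,W-1$, and relabel their readings by integers in $\{0,\dots,L-1\}$, preserving order. For a slope $y\in[0,1/w_0]$ and $u$ uniform on $[0,1)$, give time $t$ the label
\[
b_t=\lfloor x_t+yt+u\rfloor .
\]
There are at most $L+\lfloor y(W-1)+u\rfloor$ labels, and this number has mean at most $L+yW$. By the Cauchy--Schwarz and Jensen inequalities,
\[
\sum_{s,t\in S}\PP(b_s=b_t)\ge\frac{|S|^2}{L+yW}.
\]
Let $s\le t$, $h=t-s$ and $v=x_s-x_t$. Then $\PP(b_s=b_t)=(1-|yh-v|)_+$, which vanishes if $v\le-1$. The function $z\mapsto(1-|z|)_+$ is at most one and has integral one. Hence
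\[
\int_0^{1/w_0}\PP(b_s=b_t)\,dy\le\frac{\ind\{x_s\ge x_t\}}{\max(h,w_0)}=Z\alpha_h\ind\{x_s\ge x_t\}.
\]
Integrate the lower bound over $y$, and count each pair $s\le t$ at most twice. This gives
\[
\frac{|S|^2}W\ln\Big(1+\frac W{w_0L}\Big)\le2Z\sum_{t\in S}p_t ,
\]
which is \eqref{eq:energy}. For the last claim, take $S=\{t:p_t\le\delta\}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:real}]
(a) If $x_t\ge Q_t+\eta$, then lags of total weight at least $1-\delta$ satisfy $\lfloor x_{t-h}/\eta\rfloor<\lfloor x_t/\eta\rfloor$. So $t$ is an event for the rounded sequence, to which Theorem \ref{thm:harm} applies.

(b) Divide $[0,1]$ into $L$ equal cells. Let $\tau_t$ be the total weight of the lags $h\ge1$ for which $x_{t-h}$ and $x_t$ share a cell. Then $\E\tau_t\le M/L$, and the sequence of cell indices has $p$-values at most $p_t+\tau_t$. Let $S=\{t:p_t\le\delta\}$ and $f=|S|/W$, and let $\bar\tau$ be the average of $\tau_t$ over the $W$ times. By \eqref{eq:energy}, $f^2\le\Gamma(L)(\delta f+\bar\tau)$. Hence $f\le\Gamma(L)\delta+\sqrt{\Gamma(L)\bar\tau}$, and Jensen's inequality finishes the proof.
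\end{proof}

\subsection{General weights}

All weights are mixtures of flat windows. Indeed, $\pi_w=w(\alpha_{w-1}-\alpha_w)$, $1\le w\le W$, is a probability vector with
\[
\alpha_h=\sum_{w>h}\pi_w/w,\qquad p_t=\sum_w\pi_wp_t^w .
\]
Let $\nu$ be the law of the scale $\lfloor\log_2w\rfloor$ under $\pi$. The identity for $\alpha_0$ gives
\begin{equation}\label{eq:small}
\pi\{w\le v\}\le v\alpha_0\qquad(v>0).
\end{equation}

\begin{lemma}\label{lem:adv}
For $\delta\in(0,1)$ and $\zeta>0$ there is $C_0$ with the following property. Suppose that $\alpha_0\le1/C_0$, and that $I'\subset\mathbb Z$ is a union of at most two intervals with $|I'|\le\log_2L-C_0$. Then, reading $2\delta/0$ as $\infty$,
\[
\rho(\alpha,L,\delta)\ge\min\Big\{1,\frac{2\delta}{1-\nu(I')}\Big\}-\zeta .
\]
\end{lemma}

\begin{proof}
Put $m=\nu(I')$. We choose $\zeta'\in(0,\delta)$ small, then an integer $n$ large, and then $C_0$ large. All three depend only on $\delta$ and $\zeta$.

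\smallskip\noindent\textit{Step 1: a set of scales.} By \eqref{eq:small}, we may assume that $\nu\{j<2n^2\}<1/n$. Let $I_0$ consist of $I'\cap[2n^2,\infty)$ and the points $\min\{j:\nu(-\infty,j]\ge i/n\}$, $1\le i\le n$. Then $I_0\subset[2n^2,\infty)$ is a union of at most $n+2$ intervals, and $\nu(I_0)\ge m-1/n$. Every interval disjoint from $I_0$ has mass at most $1/n$.

Let $I_r$ be the set of integers within distance $r$ of $I_0$. The $n$ shells $I_{(2r+2)n}\setminus I_{2rn}$, $0\le r<n$, are disjoint. Fix $r$ whose shell has mass at most $1/n$, and put $I=I_{(2r+1)n}$. Then $I$ consists of nonnegative integers, and each of its maximal intervals has more than $n$ elements. Also
\[
|I|\le|I'|+n+4n^2(n+2)\le\log_2L-1 .
\]
For every $j$ outside the chosen shell, $[j-n,j+n]$ is either contained in $I$ or disjoint from $I$.

\smallskip\noindent\textit{Step 2: a sequence with small $p$-values.} Let $\mathrm{bit}_i(t)=\lfloor t/2^i\rfloor\bmod2$, and put
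\[
z_t=\sum_{i\in I}2^i\,\mathrm{bit}_i(t).
\]
This sequence takes at most $L/2$ values. Let $t$ be uniform modulo $2^N$, where $N>\max I$ and $N>\log_2W+n+1$. In this step, $p$-values refer to $z$.

Fix $w$ and let $j=\lfloor\log_2w\rfloor$. The event $B_w=\{t\bmod2^{j+n+1}<w\}$ has probability at most $2^{-n}$. Outside $B_w$, the bits above $j+n$ are constant on the window. We then have two cases.
\begin{itemize}
\item Suppose $[j-n,j+n]\subset I$. For $2^{j-n}\le h<w$, the highest bit in which $t-h$ and $t$ differ lies in $[j-n,j+n]$. So $z_{t-h}<z_t$, and $p_t^w\le2^{-n}$.
\item Suppose $[j-n,j+n]$ lies in a \textit{gap} $G$, meaning a maximal interval of $\mathbb Z\setminus I$ other than the lowest. Let $D_G(t)\in\{0,\dots,2^n-1\}$ be formed by the $n$ bits just below $G$, which all belong to $I$. On the window, $z_{t-h}\ge z_t$ implies $D_G(t-h)\ge D_G(t)$. The function $D_G$ is equidistributed over its period, which is at most $2^{j-n}\le2^{-n}w$. Thus $p_t^w\le Y_G+2^{-n}$, where $Y_G=1-2^{-n}D_G(t)$.
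\end{itemize}
The remaining scales lie in the shell or below $\min I$, and have total mass at most $2/n$. Therefore
\[
p_t\le\sum_G\nu(G)Y_G+2^{-n}+\frac2n+\sum_w\pi_w\ind_{B_w}.
\]
The $Y_G$ depend on disjoint sets of bits, so they are independent. They lie in $[0,1]$ and have mean $\frac12+2^{-n-1}$. Moreover $\sum_G\nu(G)\le1-m+1/n$ and $\sum_G\nu(G)^2\le1/n$. For large $n$, the inequalities of Chebyshev and Markov give
\[
\PP(p_t\le q)\ge1-\zeta',\qquad\text{where }q=\frac{1-m}2+\zeta' .
\]

\noindent\textit{Step 3: thinning.} Let $\theta=\min\{1,(\delta-\zeta')/q\}$. Draw independent Bernoulli$(\theta)$ variables $\xi_t$ on one period of length $2^N$, and extend them periodically. The sequence $x_t=\xi_t(1+z_t)$ takes at most $L$ values.

Fix $t$ with $p_t\le q$ and condition on $\xi_t=1$. The $p$-value of $x$ at $t$ is $\sum_h\alpha_h\xi_{t-h}\ind\{z_{t-h}\ge z_t\}$. Its mean is at most $\alpha_0+\delta-\zeta'$, and its variance is at most $\sum_h\alpha_h^2\le\alpha_0$. For large $C_0$, it is at most $\delta$ with probability at least $1-\zeta'$. Some realization of $\xi$ therefore has event frequency at least $\theta(1-\zeta')^2$. As $\zeta'\to0$, this tends to $\min\{1,2\delta/(1-m)\}$ uniformly in $m\in[0,1]$.
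\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
The harmonic weights belong to $\mathcal A(W,w_0)$, and $\limsup\Gamma(L)\le2/(1-\gamma)$. Applying Theorem \ref{thm:harm} to consecutive stretches gives the upper bound.

For the lower bound, fix $\zeta\in(0,1)$ and take any $\alpha\in\mathcal A(W,w_0)$. By \eqref{eq:small}, the integer interval $\mathcal R=[\lfloor\log_2(\zeta w_0)\rfloor,\lfloor\log_2W\rfloor]$ has $\nu(\mathcal R)\ge1-\zeta$. Put $\ell=\lfloor\log_2L-C_0\rfloor$. Then $\ell/|\mathcal R|\to\gamma$, and eventually $1\le\ell\le|\mathcal R|$. Arrange $\mathcal R$ in a circle. By averaging, some arc $I'$ of length $\ell$ has mass at least $(1-\zeta)\ell/|\mathcal R|$. An arc is a union of at most two intervals, so Lemma \ref{lem:adv} applies, uniformly in $\alpha$. Pass to the limit and then let $\zeta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
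Write $\lambda=\lambda(\alpha)$. Extending $x_1,\dots,x_T$ periodically changes fewer than $W$ of $p_1,\dots,p_T$. So it suffices to prove \eqref{eq:add} for sequences on $\mathbb Z/T\mathbb Z$. We use the averaging inner product and the operator $Kg(t)=\sum_h\alpha_hg(t-h)$.

For $0<|\theta|\le\pi$, split $\hat\alpha(\theta)=\sum_h\alpha_he^{-ih\theta}$ at $h_0=\lceil1/|\theta|\rceil$. The terms with $h<h_0$ have nonnegative real parts, and their imaginary parts sum to at most $\lambda$ in absolute value. By Abel summation, the other terms sum to at most $\alpha_{h_0}/|\sin(\theta/2)|\le\pi\lambda$ in modulus. Hence $\operatorname{Re}\hat\alpha\ge-\pi\lambda$ and $\|K-K^*\|\le2(1+\pi)\lambda\le9\lambda$.

Let $S$ be the set of events, let $f$ be its density, and put $g_a(t)=\ind\{t\in S,\ x_t=a\}$. Since $\hat\alpha(0)=1$, Parseval's identity gives $\langle\ind_S,K\ind_S\rangle\ge f^2-\pi\lambda f$. On the other hand,
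\[
\langle\ind_S,K\ind_S\rangle=\sum_{b\ge a}\langle g_a,Kg_b\rangle+\sum_{b>a}\langle g_a,Kg_b\rangle+\sum_{b<a}\langle g_a,(K-K^*)g_b\rangle .
\]
Each of the first two sums is at most $\delta f$, by the definition of $S$. For the third, place the levels in order at the leaves of a binary tree of depth $\lceil\log_2L\rceil$. Group the pairs $b<a$ by the node at which they separate. Let $g^+$ and $g^-$ be the sums of $g_a$ over the two children of a node. That node contributes at most $\frac92\lambda(\|g^+\|^2+\|g^-\|^2)$. The $g_a$ are indicators of disjoint subsets of $S$, so each depth contributes at most $\frac92\lambda f$. Dividing by $f$ gives \eqref{eq:add}, and with it the sufficiency of $\lambda(\alpha^{(i)})\to0$.

For necessity, suppose that $\lambda(\alpha^{(i)})\ge c>0$ along a subsequence. Choose $h$ with $h\alpha_h\ge c$. Since $h\alpha_h=\sum_{w>h}\pi_wh/w$, the windows with $h<w\le2h/c$ have mass at least $c/2$. Their scales lie in an interval $I'$ with at most $\log_2(2/c)+2$ elements. Because $\delta<1/2$, we can choose $\zeta>0$ with $\min\{1,2\delta/(1-c/2)\}-\zeta>2\delta$. Lemma \ref{lem:adv} then gives $\limsup_i\rho(\alpha^{(i)},L,\delta)>2\delta$ for a large fixed $L$.
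\end{proof}

\subsection{Flat windows: the upper bound}

Relabel the levels $1,\dots,L$. For probability vectors $F,G$ on the levels, write $\He(F,G)=\|\sqrt F-\sqrt G\|_2$ and $\TV(F,G)=\frac12\|F-G\|_1\le\He(F,G)$. Here $\langle\cdot,\cdot\rangle$ is the standard inner product on $\mathbb R^L$.

For $q\in[0,L]$, let $\phi_q(a)=\min\{1,(a-q)_+\}$. Fix $\delta$, and let $\chi(F)=\phi_q$ for the smallest $q$ with $\langle\phi_q,F\rangle=\delta$. If $F$ is the empirical law of the window ending at $t$, then $\chi(F)(x_t)=\PP(U_t^w\le\delta)$. The functions $\phi_q$ are totally ordered, so $\chi(F)-\chi(G)$ has constant sign. Consequently,
\begin{equation}\label{eq:band}
\langle|\chi(F)-\chi(G)|,F\rangle=|\langle\chi(G),G-F\rangle|\le\TV(F,G).
\end{equation}

The next lemma is the source of the exponent. If four laws are within Hellinger distance $\Delta$, it bounds a mixed second difference by $O(\Delta^{3/2})$.

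\begin{lemma}\label{lem:key}
For probability vectors $F,G,\mu,\mu'$,
\[
|\langle\chi(F)-\chi(G),\mu-\mu'\rangle|\le\He(\mu,\mu')\Big(2\sqrt{\TV(F,G)}+\He(\mu,F)+\He(\mu',F)\Big).
\]
\end{lemma}

\begin{proof}
Let $b=|\chi(F)-\chi(G)|$, which takes values in $[0,1]$. By Cauchy--Schwarz, the left side is at most $\He(\mu,\mu')(\|b\sqrt\mu\|_2+\|b\sqrt{\mu'}\|_2)$. We have $\|b\sqrt\mu\|_2\le\|b\sqrt F\|_2+\He(\mu,F)$, and likewise for $\mu'$. Finally, $\|b\sqrt F\|_2^2\le\TV(F,G)$ by \eqref{eq:band}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flat}]
Extend $x_1,\dots,x_T$ periodically. This changes $e(w_j)$ by at most $w_j/T$, and hence $\sum_{j\in\mathcal J}e(w_j)$ by at most $2$. A uniformly random shift now makes the sequence stationary. Let $\E$ and $\|\cdot\|$ denote the mean and the $L^2$ norm over this shift. Let $\mu_t^k$ be the empirical law of the $w_k$ readings ending at $t$, so that $\mu_t^{k+1}=\frac12(\mu_t^k+\mu_{t-w_k}^k)$. Put
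\[
a_k=\|\He(\mu_0^k,\mu_{-w_k}^k)\|,\qquad A_{jk}=\sum_{i=\min(j,k)}^{\max(j,k)}a_i .
\]

\noindent\textit{Step 1: the entropy bound.} Let $\Ent$ be Shannon entropy. The inequality $(1+s)\ln(1+s)+(1-s)\ln(1-s)\ge s^2$ gives
\[
\Ent\Big(\frac{F+G}2\Big)-\frac{\Ent F+\Ent G}2\ge\frac14\sum_a\frac{(F(a)-G(a))^2}{F(a)+G(a)}\ge\frac14\He(F,G)^2 .
\]
By stationarity, $a_k^2\le4(\E\,\Ent\mu_0^{k+1}-\E\,\Ent\mu_0^k)$. Thus $\sum_{k\ge0}a_k^2\le4\ln L$. By Cauchy--Schwarz, for every integer $l$,
\begin{equation}\label{eq:budget}
\sum_{j\ge\max(0,-l)}A_{j,j+l}^2\le4(|l|+1)^2\ln L .
\end{equation}

\noindent\textit{Step 2: distances between windows.} We claim that
\begin{equation}\label{eq:dist}
\|\He(\mu_t^j,\mu_t^k)\|\le A_{jk}-a_{\max(j,k)},\qquad
\|\TV(\mu_t^j,\mu_{t-w_k}^j)\|\le2\min(1,2^{k-j})A_{jk}.
\end{equation}
The first bound follows from the triangle inequality and $\He(F,\frac{F+G}2)\le\He(F,G)$. For $k\ge j$, the second follows by passing through $\mu_t^k$ and $\mu_{t-w_k}^k$. For $k<j$, use the identity
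\[
\mu_t^j-\mu_{t-w_k}^j=2^{k-j}(\mu_t^k-\mu_{t-w_j}^k)
\]
and the previous case with $j$ and $k$ exchanged.

\smallskip\noindent\textit{Step 3: decomposition of the error.} Fix integers $j\ge n\ge1$, and write $\chi_t=\chi(\mu_t^j)$. Define
\[
D_k(i)=\E\langle\chi_{iw_k},\mu_0^k-\mu_{-w_k}^k\rangle,\qquad R=\E\big[\chi_0(x_0)-\langle\chi_0,\mu_0^{j-n}\rangle\big].
\]
Since $r_{w_j}(\delta)=\E\chi_0(x_0)$ and $\langle\chi_0,\mu_0^j\rangle=\delta$, telescoping gives
\begin{equation}\label{eq:dec}
r_{w_j}(\delta)-\delta=R+\frac12\sum_{k=j-n}^{j-1}D_k(0).
\end{equation}

To bound $R$, put $m=w_{j-n}$ and $b=\max_{0\le i<m}\chi_{-i}-\min_{0\le i<m}\chi_{-i}$. By stationarity,
\[
|R|=\Big|\E\frac1m\sum_{i=0}^{m-1}(\chi_{-i}-\chi_0)(x_{-i})\Big|\le\E\langle b,\mu_0^{j-n}\rangle .
\]
The maximum and the minimum are each one of the $\chi_{-i}$, and $\TV(\mu_{-i}^j,\mu_0^j)\le2^{-n}$. So \eqref{eq:band} gives $\langle b,\mu_0^j\rangle\le2\cdot2^{-n}$. Since $\langle b,\mu\rangle\le2\langle b,F\rangle+2\He(\mu,F)^2$ for all probability vectors $\mu,F$, we obtain
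\begin{equation}\label{eq:R}
|R|\le4\cdot2^{-n}+2A_{j,j-n}^2 .
\end{equation}

\noindent\textit{Step 4: reduction to second differences.} Expand $\mu_0^{k+1}-\mu_{-2w_k}^{k+1}$ into four blocks of length $w_k$ and use stationarity. This yields
\[
D_{k+1}(0)=\tfrac12\big(D_k(0)+2D_k(1)+D_k(2)\big).
\]
It follows that
\[
D_k(0)-\tfrac12D_{k+1}(0)=\tfrac34\big(D_k(0)-D_k(1)\big)+\tfrac14\big(D_k(1)-D_k(2)\big).
\]
For $i\in\{0,2\}$, apply Lemma \ref{lem:key} with $F=\mu_{w_k}^j$, $G=\mu_{iw_k}^j$, $\mu=\mu_0^k$ and $\mu'=\mu_{-w_k}^k$. By \eqref{eq:dist}, $\|\He(\mu,F)\|\le a_k+A_{jk}$ and $\|\He(\mu',F)\|\le2a_k+A_{jk}$. Using Cauchy--Schwarz, the second bound in \eqref{eq:dist}, and $a_k\le A_{jk}$, we get
\[
|D_k(i)-D_k(1)|\le S_k:=3\min(1,2^{(k-j)/2})A_{jk}^{3/2}+5A_{jk}^2 .
\]
Thus $|D_k(0)|\le S_k+\frac12|D_{k+1}(0)|$ for all $k\ge0$. Since $|D_k(0)|\le1$, iteration gives $|D_k(0)|\le\sum_{k'\ge k}2^{k-k'}S_{k'}$. Insert this and \eqref{eq:R} in \eqref{eq:dec}. The resulting bound does not depend on $\delta$, so
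\[
e(w_j)\le4\cdot2^{-n}+2A_{j,j-n}^2+\sum_{l\ge-n}\Big(3\cdot2^{-|l|/2}A_{j,j+l}^{3/2}+5\min(1,2^{-l})A_{j,j+l}^2\Big).
\]

\noindent\textit{Step 5: summation.} By \eqref{eq:budget} and H\"older's inequality, for $l\ge-n$,
\[
\sum_{j\in\mathcal J,\ j\ge n}A_{j,j+l}^{3/2}\le J^{1/4}(|l|+1)^{3/2}(4\ln L)^{3/4}.
\]
The indices $j<n$ contribute at most $n$ in total, and the periodic extension contributes at most $2$. With $\beta=(\ln L)/J$ and an absolute constant $C'$, we conclude that
\[
\frac1J\sum_{j\in\mathcal J}e(w_j)\le C'\big(2^{-n}+n^3\beta+\beta^{3/4}\big).
\]
The claim is trivial if $\beta\ge1$. Otherwise $n=\lceil\log_2(2/\beta)\rceil$ makes the right side $O(\beta^{3/4})$. For the counting statement, let $\mathcal J$ be the set of $j$ with $w_j\le T$ and $e(w_j)\ge\epsilon$.
\end{proof}

\subsection{Flat windows: the lower bound}

At each scale we combine two perturbations of the local distribution. One shifts the quantile by about $\Delta$. The other changes the density by a relative amount of about $\sqrt\Delta$ on a band of mass about $\Delta$ around the quantile. Each costs only $O(\Delta^2)$ in entropy, while together they bias the frequency by about $\Delta^{3/2}$.

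\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Put $\Delta=(128\epsilon)^{2/3}$. By choosing $c$ small, we may take $\Delta$ as small as we wish in terms of $\delta$. Let $\Lambda$ be the continuous piecewise linear function on $[0,1]$ with vertices
\[
(0,0),\quad\big(\delta-\tfrac\Delta4,\ \Delta\big),\quad\big(\delta+\tfrac\Delta4,\ \Delta+\tfrac14\Delta^{3/2}\big),\quad\big(\tfrac{1+\delta}2,\ \Delta+\tfrac14\Delta^{3/2}\big),\quad(1,0).
\]
Then $0\le\Lambda\le2\Delta$. Its slope $g$ equals $\sqrt\Delta/2$ on the band $|u-\delta|<\Delta/4$, and is $O(\Delta)$ elsewhere, with a constant depending on $\delta$. In particular $|g|\le1/2$. For $|\theta|\le1$, the map $u\mapsto u+\theta\Lambda(u)$ is therefore a bijection of $[0,1]$ with slope at least $1/2$.

For strings $\sigma$ of signs, define continuous distribution functions on $[0,1]$ by
\[
F_\emptyset(y)=y,\qquad F_{\sigma\pm}=F_\sigma\pm\Lambda(F_\sigma).
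\]
Each $F_\sigma$ is the average of $F_{\sigma+}$ and $F_{\sigma-}$.

\smallskip\noindent\textit{Step 1: the laws stay diffuse.} Let $V(u)=2-|u-\delta|\in[1,2]$, and let $\Phi(F)=\int_0^1F'(y)^2V(F(y))\,dy$. With $g$ and $\Lambda$ evaluated at $u$,
\[
\frac12\sum_\pm(1\pm g)^2V(u\pm\Lambda)\le V(u)-(\Lambda-|u-\delta|)_++2g^2+2|g|\Lambda .
\]
On the band, the right side is at most $V(u)-\frac34\Delta+\frac12\Delta+2\Delta^{3/2}$, which is at most $V(u)$ for $\Delta\le1/64$. Off the band it is at most $(1+C_1\Delta^2)V(u)$, where $C_1$ depends only on $\delta$. Since $F_{\sigma\pm}'=F_\sigma'\cdot(1\pm g(F_\sigma))$, we get
\[
\tfrac12\big(\Phi(F_{\sigma+})+\Phi(F_{\sigma-})\big)\le(1+C_1\Delta^2)\Phi(F_\sigma).
\]
Put $J=\lfloor\ln L/(2C_1\Delta^2)\rfloor$, which is at least $c\,\epsilon^{-4/3}\ln L$ for small $c$. A uniformly random string of any length up to $J$ satisfies $\E\int(F_\sigma')^2\le2\sqrt L$. Let $\kappa(F)$ be the largest mass that $F$ gives to one of the $L$ equal cells of $[0,1]$. By Cauchy--Schwarz, $\kappa(F)^2\le L^{-1}\int(F')^2$. Hence
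\begin{equation}\label{eq:cell}
\E\kappa(F_\sigma)\le\sqrt2\,L^{-1/4}\le\tfrac32\epsilon .
\end{equation}

\noindent\textit{Step 2: the bias at one scale.} Let $u_\theta$ solve $u+\theta\Lambda(u)=\delta$. For $0\le\theta\le1$, we have $u_\theta\le\delta\le u_{-\theta}\le\delta+2\Delta\le(1+\delta)/2$. Since $\Lambda$ is nondecreasing up to $(1+\delta)/2$,
\[
u_\theta+u_{-\theta}-2\delta=\theta\big(\Lambda(u_{-\theta})-\Lambda(u_\theta)\big)\ge0 .
\]
If $\theta\ge1/2$, then $u_\theta\le\delta-\Delta/4$ and $u_{-\theta}\ge\delta+\Delta/4$, so this quantity is at least $\Delta^{3/2}/8$. Thus every symmetric random $\theta\in[-1,1]$ with $\PP(|\theta|\ge1/2)=1/2$ satisfies
\begin{equation}\label{eq:bias}
\E u_\theta\ge\delta+\Delta^{3/2}/32=\delta+4\epsilon .
\end{equation}

\noindent\textit{Step 3: the sequence.} Let $m\ge3$ be a large integer. Put $m_i=(J+1-i)m$ and $T=2^{(J+1)m}$. For $1\le i\le J$, let $\sigma_i(t)=\pm1$ encode bit $m_i$ of $t$. For $t$ in one period, draw $Y_t$ independently from $F_{\sigma_1(t)\cdots\sigma_J(t)}$, and extend $T$-periodically. Set $x_t=L+1-\lceil LY_t\rceil$. Then $p_t^w$ is the empirical distribution function of the $Y$'s in the window, evaluated at $y_t^+=\lceil LY_t\rceil/L$.

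Fix $i$ and $w=2^{m_i}$, and let $t$ be uniform modulo $T$. Let $d$ be the integer formed by the $m-1$ bits of $t$ just below bit $m_i$. Put
\[
s=2^{1-m}(d+\tfrac12),\qquad\theta=\sigma_i(t)(2s-1),\qquad F=F_{\sigma_1(t)\cdots\sigma_{i-1}(t)} .
\]
The variable $2s-1$ is symmetric and independent of all the signs. Hence so is $\theta$, and $\PP(|\theta|\ge1/2)=1/2$. Given $\theta$ and the first $i-1$ signs, $Y_t$ has law $F$. By \eqref{eq:cell} and \eqref{eq:bias}, the events
\[
E_t=\{F(Y_t)\le u_\theta-\kappa(F)-\epsilon\}
\]
have average probability at least $\delta+\frac32\epsilon$. For fixed $t$, the event $E_t$ depends only on $Y_t$, so these events are independent over one period. Their frequency is therefore at least $\delta+\frac54\epsilon$ with probability tending to one as $m\to\infty$.

It remains to relate $E_t$ to the rule. For all but a fraction $2^{-m}$ of the times $t$, the first $i-1$ signs are constant on the window ending at $t$. The $i$-th sign equals $\sigma_i(t)$ on the last fraction $s+O(2^{-m})$ of the window, and is opposite on the rest. The later signs are equidistributed with period at most $2^{1-m}w$. So the empirical distribution function of the window has mean $F+\theta\Lambda(F)+O(2^{-m})$ and variance at most $1/w$ at each point. Call $t$ \textit{exceptional} if this function differs from $F+\theta\Lambda(F)$ by more than $\epsilon/2$ at one of the points $1/L,\dots,1$. By Chebyshev's inequality, the expected fraction of exceptional times tends to zero as $m\to\infty$.

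On $E_t$ we have $F(y_t^+)\le u_\theta-\epsilon$. The slope bound gives $F(y_t^+)+\theta\Lambda(F(y_t^+))\le\delta-\epsilon/2$. If $t$ is not exceptional, it follows that $U_t^w\le p_t^w\le\delta$. Hence $r_w(\delta)\ge\delta+\epsilon$ with probability tending to one as $m\to\infty$. Since $J$ is fixed, for large $m$ one realization satisfies this for all $J$ windows $2^{m_1},\dots,2^{m_J}$.
\end{proof}

\end{document}
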